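# The cost of synchronizing road restoration crews with proportional repair times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multicrew road restoration, a crew cannot pass a damaged node until some crew has repaired it. This paper studies how much is lost when this synchronization requirement is ignored during optimization and enforced afterwards. We consider planar networks and any number of crews of $q$ types. Travel times are arbitrary, and every crew can repair every node, in a time equal to a crew factor times a node factor. Let $D$ be the radius of the network, measured with the slowest travel and repair times. We prove that any unsynchronized solution with workload $T$ per crew can be converted, in polynomial time, into a synchronized plan of length $T+O(q^{5/2}\sqrt{TD}+q^5D)$. The term $\sqrt{TD}$ is necessary already for two crews. Plans within such a bound exist on a minor-closed class of networks exactly when the class excludes some apex graph. On every other minor-closed class, synchronizing $k$ crews can cost a factor arbitrarily close to $k$, however small $D/T$ is. Without proportional repair times, the bound fails on trees. For planar networks with proportional repair times, we also obtain a relaxation of the accessibility time objective that is asymptotically exact when its value is large compared with $q^5D$. If travel times are proportional too and all crew factors are bounded, we obtain an asymptotic approximation scheme for repairing the whole network.

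**Keywords:** Road restoration problem; heterogeneous crews; synchronization; planar networks; asymptotic approximation scheme.

## 1 Introduction

After an earthquake or a flood, the crews that reopen a road network must travel on that same network. Their routes therefore depend on one another, since a road may be available to one crew only after another has cleared it. The crews also differ. A team with heavy machinery typically moves slowly and repairs quickly, while a light team does the opposite.

Moreno et al. (2020) combined these two features in the heterogeneous multicrew scheduling and routing problem (MCSRP). They identified synchronization as the difficulty that separates the MCSRP from its single crew version, and showed by example that neglecting it leads to wrong routes. Their formulations accordingly track arrival and waiting times at every damaged node of every crew path. This raises the question of when such detail is needed. One would like to optimize a model without synchronization and then correct its solution at little cost. However, the routes of such a model can block each other permanently. Moreover, the obvious correction, in which the first crew to arrive makes the repair, can transfer most of the work to the crews least suited to it.

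We answer this question for disasters in which the workload $T$ per crew is large compared with the time $D$ needed to open a road to any single place. Our positive results assume *proportional repair times*, meaning that every crew can repair every node, in a time equal to a crew factor times a node factor. This is how Moreno et al. (2020) generate their repair times.

The paper makes four contributions. (1) On planar networks with $q$ crew types, we convert any unsynchronized solution into a synchronized plan with additive loss $O(q^{5/2}\sqrt{TD}+q^5D)$, whatever the numbers of crews and damaged nodes. (2) In the same setting, we derive a relaxation of the MCSRP, including its relief path constraints, that has no arrival or waiting times. Its relative error vanishes when its value is large compared with $q^5D$. (3) For planar networks and any number of crews with proportional travel and repair times and bounded factors, we repair all damaged nodes within time $(1+\varepsilon)\mathrm{OPT}+O(D)$ by a polynomial algorithm. (4) We show that the square root cannot be improved and that proportionality cannot be dropped, and we determine all minor-closed classes of networks on which the additive bound holds.

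Section 2 discusses related work. Section 3 defines the problem and states the main theorem. Section 4 develops the properties used in its proof, which is given in Section 5. Section 6 derives the two consequences, and Section 7 proves the lower bounds. Section 8 concludes.

## 2 Background literature

Road restoration has mainly been studied through exact methods and heuristics. Maya-Duque et al. (2016) treated a single crew with relief paths. Yan and Shih (2007) minimized the completion time of several homogeneous crews, and Ajam et al. (2022) minimized the latency of critical locations with several teams. The closest earlier guarantee is due to Akbari and Salman (2017). For $k$ homogeneous crews, they solve a relaxation without synchronization, make its solution feasible, and bound the gap by a factor $k$. We follow their strategy of relaxing first and synchronizing afterwards. On planar networks, we replace the factor $k$ by an additive term and allow heterogeneous crews.

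Constant-factor approximations are known for related problems that lack one of the features of the MCSRP. Tan et al. (2019) schedule identical crews on radial power networks without travel times. Griesbach et al. (2023, 2026) consider one searcher whose repeated traversals of an arc are free or discounted. Gørtz et al. (2016) and Li (2026) route vehicles of different speeds on roads that are always open. We know of no earlier asymptotically exact guarantee for synchronized heterogeneous restoration crews.

Our proof uses several classical ideas. Separators made of paths in a spanning tree go back to Lipton and Tarjan (1979). We use the tree decompositions of Eppstein (2000) and Dujmović et al. (2017), and excluded apex graphs play the same dividing role in Eppstein's theorem on diameter and treewidth. Closing pieces of a tour along the boundary of a region follows Karp (1977). The priority orders of Section 4.2 are an instance of the greedy principle for polymatroids (Edmonds, 1970), and we round them through a basic solution, as in Lenstra et al. (1990). Section 4.3 adapts the vector summation method of shop scheduling (Bárány, 1981; Sevast'janov, 1994) to groups of crews. The new step is the reduction of mutually blocking routes to a shop schedule with almost no increase in the load of any crew type.

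## 3 Problem description

Let $G=(\mathcal V,E)$ be a connected undirected graph with an undamaged depot $0$, damaged nodes $\mathcal V^{\mathrm r}$ and demand nodes $\mathcal V^{\mathrm d}$. There are $k$ crews of $q$ types. Each of the $m_i\ge1$ crews of type $i$ traverses arc $e$ in time $\tau_{ie}\ge0$ and repairs node $v$ in time $\delta_{iv}\ge0$. Repair times are *proportional* if $\delta_{iv}=\beta_i\delta_v$ with $\beta_i>0$. We write $\tau_i(R)$ for the travel time of type $i$ along a walk or multiset of arcs $R$.

A *plan* gives each crew a timed walk that starts and ends at the depot. A crew that reaches an unrepaired node cannot leave it until it or another crew has repaired the node. Each repair is made by one crew without interruption. The *length* of the plan is the time at which the last crew returns. We allow voluntary waiting and arbitrary walks between repairs. Removing the former and shortening the latter to paths delays no repair, and gives a solution in the sense of Moreno et al. (2020).

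In the MCSRP, each demand node also receives a *relief path* from the depot, subject to a limit on its distance. The accessibility time of the node is the latest restoration time on this path, or zero if the path is undamaged. We normalize the demands to sum to one, so the objective is the demand-weighted mean accessibility time.

**Relaxed solutions.** A *relaxed solution* consists of one closed walk $R_i$ through the depot for each type $i$, and an assignment of every damaged node on these walks to a type whose walk contains it. If $A_i$ is the set assigned to type $i$, the *load* of that type is
$$\frac1{m_i}\Big(\tau_i(R_i)+\sum_{v\in A_i}\delta_{iv}\Big).$$
The load of the solution is the largest load of a type. A relaxed solution specifies no times, and it does not divide work among the crews of a type. Concatenating the routes of each type turns a plan of length $T$ into a relaxed solution of load at most $T$. The same applies to unsynchronized routes of duration at most $T$, provided that every damaged node they use is repaired by some crew.

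**Radius.** Give each arc the weight $\max_i\tau_{ie}$ and each damaged node the weight $\max_i\delta_{iv}$. Let $F$ be a shortest path tree from the depot for these weights. A *root path* is a path of $F$ that starts at the depot. The *radius* $D$ is the largest weight of a root path. Thus, any crew can open any root path alone within time $D$.

A graph is an *apex graph* if deleting some node makes it planar. Our main result is the following.

**Theorem 1.** *Suppose that $G$ is planar and the repair times are proportional. Given a relaxed solution of load $T$, one can compute in polynomial time a plan that repairs all its assigned nodes and has length at most*
$$T+O\big(q^{5/2}\sqrt{TD}+q^5D\big).\tag{1}$$
*The implied constant is absolute. Such a plan also exists whenever $G$ excludes a fixed apex graph as a minor, with a constant that depends only on that graph.*

For $0<\varepsilon\le1$, bound (1) is at most $(1+\varepsilon)T+O(q^5D/\varepsilon)$. The plan may repair additional nodes, which the MCSRP permits.

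## 4 Properties of networks, assignments and schedules

Section 4.1 shows how to split the network into parts that can be restored independently. Section 4.2 removes the circular dependence between types inside each part. Section 4.3 arranges the parts in time.

### 4.1 Properties related to the network

A *tree decomposition* of $G$ is a tree whose vertices, called *bags*, are sets of nodes. The ends of every arc lie in a common bag, and the bags containing any given node form a nonempty subtree.

**Proposition 1.** *The graph $G$ has a tree decomposition in which every bag is covered by $c$ root paths, where:*

*(a) $c=2g+3$ if $G$ has Euler genus $g$;*

*(b) $c$ depends only on the excluded graph if $G$ excludes an apex graph as a minor.*

*This holds for any rooted spanning tree $F$. For planar $G$, the decomposition can be computed in polynomial time.*

*Proof.* For (a), we may assume that $G$ has at least three nodes. Embed it and add arcs, possibly parallel, until all faces are triangles. The arcs outside $F$ form a connected spanning subgraph of the dual. Choose a spanning tree $\mathcal T$ of this subgraph. By Euler's formula, exactly $g$ arcs belong to neither $F$ nor $\mathcal T$. The bag of a face consists of the root paths to its three corners and to the ends of these $g$ arcs. Every arc lies in a bag.

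Consider a node $v$ that is not in all bags, and let $F_v$ be the subtree of $F$ rooted at $v$. None of the $g$ arcs has an end in $F_v$, and the bags containing $v$ are those of the faces incident to $F_v$. A closed curve that runs closely around $F_v$ passes through exactly these faces. It crosses the parent arc of $v$ once, and otherwise crosses only arcs of $\mathcal T$. Hence these faces are connected in $\mathcal T$.

Part (b) is proved in Appendix A. □

We treat $c$ as a constant. By duplicating bags, we assume that the decomposition tree has maximum degree at most three.

A *district* is a set $X\subseteq\mathcal V$ together with a *fence* $B$. The fence is a union of root paths that contains the depot, is disjoint from $X$, and contains every neighbor of $X$ outside $X$. For example, $\mathcal V\setminus\{0\}$ is a district with fence $\{0\}$.

**Proposition 2.** *Let $X$ be a district with fence $B$, let $\mu$ be nonnegative node weights, and let $M\ge1$ be an integer. One can select at most $2cM$ root paths and at most $4M$ districts contained in $X$ such that:*

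*(i) the new districts are disjoint, no arc joins two of them, and each has weight at most $\mu(X)/M$;*

*(ii) the fence of each consists of $B$ and at most $2c$ selected paths;*

*(iii) every node of $X$ lies in a new district or on a selected path.*

*Proof.* Charge the weight of each node of $X$ to one bag containing it. Root the decomposition tree and process it from the leaves. Whenever the remaining subtree of a bag has charge greater than $\mu(X)/M$, mark the bag and discard that subtree. At most $M-1$ bags are marked.

Also mark all lowest common ancestors of marked bags, for a total of at most $2M-2$. Deleting the marked bags from the original tree leaves at most $4M$ components. Each has charge at most $\mu(X)/M$ and is adjacent to at most two marked bags. Select $c$ covering root paths for every marked bag.

For a component $K$, let $B_K$ be the union of the paths selected for its adjacent marked bags. Let $X_K$ consist of the nodes of $X$ that lie in a bag of $K$ and not on $B_K$. All bags containing such a node belong to $K$, which proves (i). A neighbor of $X_K$ lies in a bag of $K$. It is therefore in $X_K$, on $B_K$, or outside $X$ and hence on $B$, which proves (ii). A node of $X$ that is in no $X_K$ lies on some $B_K$ or in a marked bag, which proves (iii). □

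For a walk $R$, let $R[X]$ be the multiset of its arc traversals with at least one end in $X$.

**Proposition 3.** *Let $R$ be a closed walk through the depot, and let $X$ be a district with fence $B$. There is a closed walk through the depot that consists of $R[X]$ and at most two copies of each arc of $B$. It visits all nodes of $R$ in $X$, and otherwise only nodes of $B$.*

*Proof.* The multiset $R[X]$ splits into walks with both ends on $B$. Hence its union with $B$ is connected, and its nodes of odd degree lie on $B$. Since $B$ is a tree, some subset $J$ of its arcs has exactly these nodes of odd degree. Add the arcs of $J$ once and the other arcs of $B$ twice, and take an Euler tour. □

### 4.2 Properties related to the assignment decisions

Fix a relaxed solution and assume proportional repair times. Put $\gamma_i=\beta_i/m_i$. For a node $v$ assigned to type $i$, let $r(v)=\gamma_i\delta_v$ be its contribution to the load. Put $r(v)=0$ for all other nodes.

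To *apply* an order of the types to a set $X$ means to reassign each assigned node of $X$ to the first type whose walk contains it. If the types then work in $X$ in this order, none of them needs a repair from a later one. A single order for the whole network may overload the first type. The next proposition shows that different orders on small sets avoid this.

**Proposition 4.** *Let $X_1,\dots,X_n$ be disjoint sets with $r(X_j)\le\theta$. In polynomial time, one can apply an order to each $X_j$ so that the increases in the loads of the types sum to at most $q\theta$.*

*Proof.* Let $r_i$ be the repair load of type $i$ in $\bigcup_jX_j$. Let $r_{ij\pi}$ be its repair load in $X_j$ after order $\pi$ is applied. Consider the system
$$\sum_\pi x_{j\pi}=1\quad\forall j,\qquad \sum_{j,\pi}r_{ij\pi}x_{j\pi}\le r_i\quad\forall i,\qquad x\ge0.\tag{2}$$
If it were infeasible, Farkas' lemma would give $y\ge0$ with
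$$\sum_j\min_\pi\sum_iy_ir_{ij\pi}>\sum_iy_ir_i.\tag{3}$$
Order the types by nondecreasing $y_i\gamma_i$. This order gives every node $v$ to a type that minimizes $y_i\gamma_i\delta_v$ among the types visiting $v$. The original type of $v$ is one of these, so (3) is impossible.

System (2) has $n+q$ rows, and its dual can be separated by the sorting just described. The ellipsoid method therefore yields a basic feasible solution in polynomial time (Grötschel et al., 1988). This solution has at most $n+q$ positive variables, so all but at most $q$ sets receive a single order. Apply those orders. Together they give type $i$ a repair load of at most $r_i$.

To each remaining set, apply the order of nondecreasing $\gamma_i$. This does not increase the contribution of any node, so the set contributes at most $\theta$ to all types together. □

This is the only step of the proof of Theorem 1 that uses proportionality.

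### 4.3 Properties related to the scheduling decisions

We use the Steinitz lemma in the form proved by Grinberg and Sevast'yanov (1980). For any norm on $\mathbb R^d$, vectors of norm at most $b$ that sum to zero can be ordered so that every partial sum has norm at most $db$. The order can be found in polynomial time by linear programming.

Consider $n$ jobs. Job $j$ has one *operation* for each type, and its operations must be executed in a given order. An operation is a set of *tasks*, which may run in parallel. Each task needs one crew of the corresponding type without interruption.

**Proposition 5.** *Suppose that each task lasts at most $P$, and that the tasks of type $i$ in job $j$ last at most $m_ip_{ij}$ in total, where $p_{ij}>0$. Suppose also that $\sum_ip_{ij}\le P$ for every $j$ and $\sum_jp_{ij}\le L$ for every $i$. Then a schedule of length at most $L+7q^4P$ can be found in polynomial time.*

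*Proof.* Define $a^j\in\mathbb R^{q\times q}$ by $a^j_{is}=p_{ij}$ if type $i$ has position $s$ in job $j$, and $a^j_{is}=0$ otherwise. Let $\bar a$ be the mean of these vectors. Each $a^j-\bar a$ has $\ell_1$ norm at most $2P$. By the Steinitz lemma, we can number the jobs so that the sum of $a^j-\bar a$ over any interval of jobs has $\ell_1$ norm at most $4q^2P$.

Put $\sigma=\max_i\sum_s\bar a_{is}$, so that $\sigma\le P$ and $n\sigma\le L$. Put $\Lambda=7q^3P$. Release the tasks of the $s$th operation of job $j$ at time $(j-1)\sigma+(s-1)\Lambda$. Whenever a crew is free, it starts the earliest released waiting task of its type.

For each position $s$, the operations released in a closed time interval of length $t$ belong to at most $t/\sigma+1$ consecutive jobs. The work of type $i$ released in that interval is therefore at most
$$m_i\sum_s\big((t/\sigma+1)\bar a_{is}+4q^2P\big)\le m_i(t+P+4q^3P).\tag{4}$$

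Suppose that a task of type $i$ is released at $t_1$ and starts at $t_2>t_1$. Let $t_0\le t_1$ be the earliest time such that all crews of type $i$ are busy throughout $[t_0,t_2)$. During this interval, they work on at most $m_i$ tasks started before $t_0$ and on tasks released in $[t_0,t_1]$. By (4),
$$t_2-t_0\le P+(t_1-t_0)+P+4q^3P.$$
Thus, every task ends within $(4q^3+3)P\le\Lambda$ of its release. Each operation is therefore complete when the next operation of its job is released, and the schedule ends by $n\sigma+q\Lambda\le L+7q^4P$. □

## 5 Synchronization algorithm

*Proof of Theorem 1.* If $T\ge2|\mathcal V|D$, one crew can open all root paths within time $T$. We may therefore assume that $T<2|\mathcal V|D$. Put
$$\theta=D+\sqrt{TD/q^3},\qquad N=qT/\theta+q.$$
Any rational value within a factor of two of $\theta$ serves equally well.

**Step 1: zones.** Apply Proposition 2 to $\mathcal V\setminus\{0\}$ with the weights $r$ and $M=\lfloor qT/\theta\rfloor+1$. Since $r(\mathcal V)\le qT$, this gives $O(N)$ districts of weight at most $\theta$, which we call *zones*.

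**Step 2: orders.** Apply Proposition 4 to the zones. Call the type to which a node is now assigned its *owner*. Each load is at most $T+q\theta$, and the loads sum to at most $q(T+\theta)$.

**Step 3: sectors.** Let $\mu_i(v)$ be the travel time of the traversals of $R_i$ incident to $v$, plus $\delta_{iv}$ if $i$ owns $v$. Put $\mu=\sum_i\mu_i/m_i$, so that $\mu(\mathcal V)\le2q(T+\theta)$. Apply Proposition 2 to each zone $Z$ with the weights $\mu$ and $M=\lfloor\mu(Z)/\theta\rfloor+1$. These values of $M$ sum to $O(N)$. We obtain *sectors* $X_1,\dots,X_n$ with $n=O(N)$ and $\mu(X_j)\le\theta$. Each sector inherits the order of its zone.

Let $w_{ij}$ be $\tau_i(R_i[X_j])$ plus the repair time of the nodes that $i$ owns in $X_j$. We have $w_{ij}\le\mu_i(X_j)$, and no arc meets two sectors. Hence
$$\sum_i\frac{w_{ij}}{m_i}\le\theta\quad\forall j,\qquad\sum_j\frac{w_{ij}}{m_i}\le T+q\theta\quad\forall i.\tag{5}$$

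**Step 4: tasks.** For each pair $(i,j)$, apply Proposition 2 to $X_j$ with the weights $\mu_i$ and $M=m_i$. This gives at most $4m_i$ *cells*, each of $\mu_i$-weight at most $\mu_i(X_j)/m_i\le\theta$. The fence of a cell has at most $6c$ root paths.

For each cell, create a task in which a crew of type $i$ follows the walk obtained from $R_i$ by Proposition 3. The crew repairs the nodes of the cell that $i$ owns and that are still damaged. We reserve time for all owned nodes, and a crew that finishes early waits at the depot. The fence adds at most $12cD$ to the task. Thus, each task lasts at most $\theta+12cD$, and the tasks of $(i,j)$ last at most $w_{ij}+48cm_iD$ in total.

**Step 5: the plan.** In a first phase, the crews open all root paths selected in Steps 1, 3 and 4. There are $O(Nk)$ such paths, and we divide them evenly among the $k$ crews. A crew that finds an unrepaired node repairs it, unless another crew has already started, in which case it waits. In either case, its delay is at most the weight of the node. Each round trip takes at most $2D$, so this phase takes $O(ND)$.

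In a second phase, we treat the sectors as jobs and execute the schedule of Proposition 5. By (5), we can take
$$p_{ij}=w_{ij}/m_i+48cD,\qquad P=\theta+48cqD,\qquad L=T+q\theta+48cnD.$$

**Feasibility.** All fences are open in the second phase. We prove by induction along the order of a sector $X_j$ that the operation of type $i$ is never blocked, and that it leaves all nodes owned by $i$ in $X_j$ repaired.

Let $v$ be a damaged node that a task of this operation meets outside its fence. Then $v$ lies in the cell of the task and on $R_i$. Its owner is therefore $i$ or an earlier type. If it is an earlier type, $v$ has been repaired by induction. If it is $i$, the task repairs $v$ when necessary. No other crew is repairing $v$, because the sectors are disjoint, the cells of one operation are disjoint, and the operations of one sector do not overlap in time. Finally, every node owned by $i$ in $X_j$ lies on a selected path or in a cell, where the corresponding task visits it. This completes the induction.

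Assigned nodes outside the sectors lie on selected paths, so they are repaired as well.

**Length and running time.** The plan has length at most
$$O(ND)+L+7q^4P=T+O\big(q^4\theta+qTD/\theta+q^5D\big),$$
which is (1). Since $N\le2q|\mathcal V|+q$, all steps take polynomial time once the decomposition of Proposition 1 is available. □

After the first phase, the crews wait only at the depot. They coordinate solely through the release times of round trips.

## 6 Consequences for road restoration

### 6.1 A relaxation for the accessibility time

The MCSRP objective depends on when each node is repaired, so a useful relaxation must retain some information about time. We show that the index of a long period is enough. Assume $D>0$, and put $\Delta=q^5D$ and $t_h=\Delta h^3$ for $h\ge0$.

A *period solution* is a finite sequence of relaxed solutions, together with relief paths that satisfy the distance limits. The $h$th relaxed solution regards the nodes assigned earlier as undamaged and has load at most $t_h-t_{h-1}+2D$. Every damaged node on a relief path must be assigned in some period. A node assigned in period $h$ has *nominal* restoration time $t_{h-1}$. The value of the solution is the mean accessibility time computed from the nominal times.

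**Theorem 2.** *Suppose that $G$ is planar and the repair times are proportional. The least value of a period solution is a lower bound for the MCSRP. Every period solution of value $Z$ can be converted, in time polynomial in its size and that of the instance, into an MCSRP solution with the same relief paths and with value at most*
$$\varphi(Z)=Z+C\big(\Delta^{1/3}Z^{2/3}+\Delta\big),$$
*where $C$ is an absolute constant.*

*Proof.* Take any MCSRP solution. For each crew that completes repairs during $[t_{h-1},t_h)$, take the part of its route between the first and the last of these completions. Join both ends to the depot by root paths.

Assign each damaged node on these walks that has not been assigned earlier as follows. If a crew completes the node during the interval, assign it to that crew. Otherwise, assign it to a crew whose added root paths contain it. By induction, all nodes completed before $t_{h-1}$ have already been assigned, so these rules cover every node on the walks, and all nodes completed before $t_h$ are now assigned.

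The two root paths and the repairs on them, including the crew's first repair, take at most $2D$. Concatenating the walks of each type therefore gives a period solution. Its nominal times do not exceed the actual ones, which proves the lower bound.

Conversely, apply Theorem 1 to the periods one after another. Declaring nodes undamaged does not increase the radius. The load in period $h$ is at most $5\Delta h^2$, so its plan takes at most $t_h-t_{h-1}+O(\Delta h)$. The first $h$ plans end by
$$t_h+O(\Delta h^2)=t_{h-1}+O(\Delta h^2)\le\varphi(t_{h-1})$$
for a suitable $C$. Since $\varphi$ is increasing, a demand node with nominal accessibility time $z$ becomes accessible by $\varphi(z)$. Since $\varphi$ is concave, the weighted mean is at most $\varphi(Z)$. □

The proof bounds each demand node separately, so it also applies to the worst-case accessibility time.

### 6.2 An asymptotic approximation scheme for complete restoration

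We now assume that crew $\kappa$ has travel times $\alpha_\kappa\tau_e$ and repair times $\beta_\kappa\delta_v$, with $\alpha_\kappa,\beta_\kappa\in[1,\rho]$. All crews may be different. The crews generated by Moreno et al. (2020) have this form with $\rho=5$.

We use two results on planar graphs with arc lengths, both constructive in polynomial time. First, for any set of terminals and fixed $\varepsilon>0$, some subgraph preserves the distances between terminals within a factor $1+\varepsilon$ and has length at most a constant times that of a minimum Steiner tree (Klein, 2006). Second, for every positive integer $p$, some set of arcs has at most a fraction $1/p$ of the total length, and its contraction leaves a graph of treewidth $O(p)$ (Klein, 2008).

**Theorem 3.** *Fix $\rho\ge1$ and $\varepsilon\in(0,1]$. On planar networks with any number of such crews, a polynomial algorithm finds a plan that repairs all damaged nodes and has length at most $(1+\varepsilon)\mathrm{OPT}+O(D)$. Here $\mathrm{OPT}$ is the least length of such a plan, and the implied constant depends only on $\rho$ and $\varepsilon$.*

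*Proof.* Round all factors up to powers of $1+\varepsilon$. They now lie in $[1,2\rho]$, the radius at most doubles, and the number $q$ of types is constant. Let $L\le(1+\varepsilon)\mathrm{OPT}$ be the least load of a relaxed solution that assigns every damaged node.

Discard the types with fewer than $\nu k$ crews, where $\nu=\varepsilon/(2\rho q^2)$. Transferring their walks and nodes to the largest type increases its load by at most $\varepsilon L$.

Take $\mathcal V^{\mathrm r}\cup\{0\}$ as terminals and $\tau$ as lengths. A minimum Steiner tree has length at most $kL$, so the first result gives a subgraph $G'$ of length $O(kL)$. Replace each subwalk between consecutive terminals by a shortest path in $G'$. Every damaged node remains assigned to a type that visits it, so $G'$ has a relaxed solution of load at most $(1+\varepsilon)^2L$. With a sufficiently large constant $p$, the second result gives a set $S$ of arcs with $4\rho\,\tau(S)\le\varepsilon\nu kL$ such that $G'/S$ has bounded treewidth.

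In $G'/S$, we seek for each type a connected multigraph with even degrees that contains the image of the depot and uses each arc at most twice. Each damaged node must be assigned to a type whose multigraph contains its image. The preceding solution, with superfluous pairs of parallel arcs deleted, shows that load $(1+\varepsilon)^2L$ is attainable.

Dynamic programming over a tree decomposition solves this problem within a factor $1+O(\varepsilon)$. Guess the optimal load $L'$ within a factor $1+\varepsilon$, and round each contribution to a load up to a multiple of $\varepsilon L'/(2|E|+|\mathcal V|)$. For each type, a state records the nodes of the current bag that are used, their degree parities, their partition into components, whether the multigraph is complete, and the accumulated load. There are polynomially many states.

Now undo the contraction. In each contracted component visited by a type, add the arcs of a spanning tree once or twice to restore even degrees, as in Proposition 3. Each load increases by at most $4\rho\,\tau(S)/(\nu k)\le\varepsilon L$. We obtain a relaxed solution of load $(1+O(\varepsilon))\mathrm{OPT}$. Apply Theorem 1 and rescale $\varepsilon$. □

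## 7 Tightness of the results

In each construction of this section, the relaxed solution assigns all damaged nodes, and we bound the length of every plan that repairs them all.

### 7.1 The square root term

**Proposition 6.** *There are planar instances with two crews, equal travel times, proportional repair times and $D\le13$ that have a relaxed solution of arbitrarily large load $T$, while every plan has length $T+\Omega(\sqrt T)$.*

*Proof.* Take a path $v_1,z_1,v_2,\dots,z_{n-1},v_n$ of damaged nodes, with $\delta_{v_j}=1$ and $\delta_{z_j}=0$. Add all arcs $v_jv_{j+2}$, and join the depot to every $v_j$ with odd $j$. Drawing the odd arcs above the path and the even arcs below it shows that the graph is planar. All travel times are $1$, and $(\beta_1,\beta_2)=(1,5)$. Then $D\le13$.

In the relaxed solution, crew 1 goes out through the odd nodes $v_j$, returns through the even ones, and repairs them all. Crew 2 follows the path and repairs the nodes $z_j$. The load is $T=2n+O(1)$.

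Consider a plan of length at most $2n+H$, where $H\ge1$. Divide each route into moves between consecutive visits to nodes $v_j$. Suppose that crew $i$ makes $a_i$ moves along arcs $v_jv_{j+2}$, $b_i$ moves through nodes $z_j$, and $e_i$ moves through the depot. Suppose that it repairs $h_i$ nodes $v_j$, and let $w_i\ge0$ be the rest of its time. Then $h_1+h_2=n$ and
$$a_i+2b_i+2e_i+\beta_ih_i+w_i=2n+H.$$
The numbers $s=a_1+b_1+e_1+1-h_1$ and $u=b_1+b_2-(n-1)$ are nonnegative. Substitution gives
$$s+b_1+e_1+w_1-2h_2=H+1,\qquad a_2+2u-2b_1+2e_2+5h_2+w_2=H+2.$$
Nine times the first equation plus four times the second is
$$9s+b_1+9e_1+9w_1+2h_2+4a_2+8u+8e_2+4w_2=13H+17.$$
Hence every variable in this equation is $O(H)$.

Let $x(t)$ and $y(t)$ count the odd and even nodes $v_j$ repaired by time $t\le2n$. Crew 1 needs at least two time units for each, including travel, so $x(t)+y(t)\le t/2+O(H)$. By time $t$, crew 2 has visited at least $t/2-O(H)$ distinct nodes $z_j$, since $u$ counts the repeated visits. It has left the path $O(H)$ times, so the path nodes it has visited form $O(H)$ subpaths. All of them, except possibly its current node, have been repaired. Thus, both $x(t)$ and $y(t)$ are at least $t/4-O(H)$, and consequently both equal $t/4\pm O(H)$.

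Crew 1 changes parity at most $b_1$ times. During some subinterval of $[0,2n]$ of length at least $2n/(b_1+1)$, it therefore repairs nodes of one parity only. The count for the other parity increases by at most $h_2=O(H)$ in this interval, so the interval has length $O(H)$. It follows that $n=O(H^2)$. □

Rescaling time gives a loss of $\Omega(\sqrt{TD})$ for every $D>0$.

### 7.2 The class of networks

On any network with proportional repair times, a relaxed solution of load $T$ yields a plan of length at most $kT$. One crew of each type follows its walk and repairs whatever it finds damaged, with the types working one at a time in order of nondecreasing $\beta_i$. The next theorem shows that this bound is asymptotically attained as soon as one node is allowed to violate planarity.

**Theorem 4.** *For every $k\ge2$ and $\varepsilon>0$, there are instances with $k$ crews, proportional repair times and radius bounded in terms of $k$ and $\varepsilon$, in which $G$ without the depot is planar. They have a relaxed solution of arbitrarily large load $T$, while every plan has length at least $(k-\varepsilon)T$.*

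*Proof.* Fix a small $\eta\in(0,1/4)$. Put $C=k^2/\eta$, and choose an integer $d$ with $(1-\eta)^{\eta d}<1/4$. Write $[n]=\{1,\dots,n\}$. There is a map $f:[n]\times[d]\to[n]$ with the following property:

(∗) If $U\subseteq[n]$ and $|U|\le(1-\eta)n$, then fewer than $\eta n$ indices $b$ satisfy $f(b,s)\in U$ for all $s$.

Indeed, a uniformly random map violates (∗) with probability at most $4^n(1-\eta)^{\eta dn}<1$, by a union bound over $U$ and the set of indices.

*Construction.* For each $j\in[k]$, create undamaged *stations* $u_{j0},\dots,u_{jn}$ and damaged nodes $x_{jbs}$ of *level* $j$, where $b\in[n]$ and $s\in[d]$. The $d$ nodes with the same $j$ and $b$ form a *group*.

The tree $H_j$ consists of a path through $u_{j0},\dots,u_{jn}$ and a pendant arc from each $x_{jbs}$ to $u_{j,f(b,s)}$. For $j\ge2$, the section of the path between $u_{j,b-1}$ and $u_{jb}$ passes through all nodes of group $b$ of level $j-1$. Crew $j$ needs time $1$ for each section and time $0$ for each pendant arc.

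Place the nodes at distinct points of the plane. Draw each tree without self-crossings, with the different trees in general position. Replace each crossing by an undamaged node, dividing the travel time of each arc among its pieces. Join the depot to every node, and let each arc outside $H_j$ take time $C$ for crew $j$. Deleting the depot leaves a planar graph.

Put $\lambda=Cd/\eta$ and $\beta_j=\lambda^j$, and let $\delta_v=(\eta/d)\lambda^{-j}$ at level $j$. Crew $j$ then repairs a node of level $j$ in time $\eta/d$, and a node of level $j-1$ in time $C$. The radius is bounded independently of $n$. Letting crew $j$ traverse $H_j$ and repair level $j$ gives a relaxed solution of load $T=(1+\eta)n+2C$.

*Lower bound.* It suffices to consider plans of length at most $kn$. A *costly step* of crew $j$ is a traversal of an arc outside $H_j$ or a repair at level $j-1$. Each takes time $C$, so the plan has at most $\eta n$ costly steps.

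Call a repair at level $j$ *regular* if crew $j$ makes it after visiting the station to which the node is attached. Every other repair at level $j$ can be charged to its own costly step:

- If crew $j+1$ makes it, charge the repair itself.
- If a crew other than $j$ and $j+1$ makes it, charge the traversal by which that crew arrived.
- If crew $j$ makes it, charge the last costly step of that crew. This step ended on the subdivided pendant arc of the node, which contains no other damaged node.

Thus, at most $\eta n$ repairs are not regular.

By (∗), fewer than $2\eta n$ groups of level $j$ are fully repaired as long as crew $j$ has visited at most $(1-\eta)n$ of $u_{j1},\dots,u_{jn}$. Crew $j$ must therefore exceed this number, say first at time $t_j$. Since repairs take positive time, the bound on groups still holds at $t_j$.

When crew $j+1$ reaches a new station of $H_{j+1}$, it has either made a costly step since its previous visit to such a station (or since the start), or crossed a whole section whose group is repaired. Each section leads to a new station in this way at most once. Hence crew $j+1$ has visited fewer than $3\eta n$ of its stations by time $t_j$. Moving between distinct stations takes at least one time unit, so
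$$t_{j+1}\ge t_j+(1-4\eta)n-1.$$
Also $t_1\ge(1-\eta)n$. The plan thus has length at least $k((1-4\eta)n-1)$, which is at least $(k-\varepsilon)T$ for small $\eta$ and large $n$. □

A minor-closed class either excludes some apex graph or contains all of them. Theorems 1 and 4 therefore give a complete classification.

**Corollary 1.** *Fix $k\ge2$ and a minor-closed class of networks. Consider $k$ crews with proportional repair times and arbitrary travel times. If the class excludes some apex graph, every relaxed solution of load $T$ can be synchronized within length $(1+o(1))T$ as $D/T\to0$. Otherwise, the supremum of the ratio between the shortest such length and $T$ is $k$, under any positive upper limit on $D/T$.*

### 7.3 The repair times

**Proposition 7.** *For every $\eta\in(0,1]$, there are trees with two crews, equal travel times, repair times in $\{1,1+\eta\}$ and $D\le9$ that have a relaxed solution of arbitrarily large load $T$, while every plan has length at least $(1+\eta/6)T$.*

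*Proof.* Attach $n$ branches to the depot. Each consists of an arc of travel time $\eta/2$ followed by four damaged nodes joined by arcs of travel time zero. Crew 1 repairs the first and third nodes in time $1$ and the other two in time $1+\eta$. For crew 2, the times are reversed. Assigning each node to its faster crew gives load $T=(2+\eta)n$.

In any plan, the crews together spend at least $4+3\eta$ in each branch. Each visit to the branch costs $\eta$ in travel, so this holds if there are three or more visits. With one visit, the repairs take $4+2\eta$. With two visits and at least one slow repair, they take at least $4+\eta$. With two visits and no slow repair, each crew stays in the branch during three consecutive repairs, for a total of at least $6+2\eta$. The plan therefore has length at least $(2+3\eta/2)n\ge(1+\eta/6)T$. □

## 8 Conclusions

On planar networks with proportional repair times and a fixed number of crew types, synchronization has a lower-order cost when the workload is large compared with the radius. In that regime, the routes and the division of work can be optimized without arrival or waiting times. A synchronized plan is then obtained by opening a set of access paths, giving each sector a priority order of crew types, and staggering the sectors. The worst-case loss is of order $\sqrt{TD}$. It can become proportional to $T$ on apex graphs, or when different crews are better at different repairs.

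These results are asymptotic. They are not informative when $T$ is comparable with $q^5D$, as in case studies with only a few damaged nodes, and they do not cover crews that are unable to repair certain nodes. We do not claim that the power of $q$ in (1) or the exponent $2/3$ in Theorem 2 is optimal. Theorem 2 also does not provide an efficient method for solving the period relaxation. Such a method, and a computational assessment of the conversion, are natural subjects for further work.

## A Proof of Proposition 1(b)

The *torso* of a bag is the subgraph it induces, with each intersection with a neighboring bag completed to a clique. We use the structure theorem of Dvořák and Thomas (2014), in the form given by Dujmović et al. (2020). For every apex graph there is a constant $a$ such that every graph excluding it as a minor has a tree decomposition whose torsos have the following form:

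- After deleting at most $a$ nodes, called *apices*, the torso is the union of a graph $G_0$ embedded in a surface of Euler genus at most $a$ and at most $a$ disjoint graphs, called *vortices*.
- Each vortex meets $G_0$ exactly in its *boundary nodes* $x_1,\dots,x_b$. These lie in this order around a disc whose interior avoids $G_0$, and the discs are disjoint.
- Each vortex has a path decomposition $W_1,\dots,W_b$ with $x_s\in W_s$ and $|W_s|\le a$.
- Apices are adjacent only to apices and to nodes of vortices.

Such torsos have bounded clique size, so neighboring bags have intersections of bounded size. Our treatment of the vortices follows Dujmović et al. (2017).

Fix a torso. For each of its nodes $v$, let $p(v)$ be the nearest proper ancestor of $v$ in $F$ that belongs to the torso, if one exists. The path of $F$ between them has its interior outside the bag, so $v$ and $p(v)$ are adjacent in the torso. If the bag contains the root of $F$, only the root lacks such an ancestor. Otherwise, all nodes that lack one lie in the intersection with a single neighboring bag. In both cases, their number is bounded.

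Form $G_0'$ from $G_0$ by adding the arcs $x_sx_{s+1}$ along each disc and a new node $z$. Join $z$ to all boundary nodes and to all nodes $v$ of $G_0$ for which $p(v)$ is undefined. This requires a bounded number of handles, so $G_0'$ has bounded Euler genus.

Make $z$ the parent of all its neighbors, and give every other node $v$ of $G_0$ the parent $p(v)$. Such a node is in no vortex, so the arc to $p(v)$ belongs to $G_0$. We obtain a spanning tree of $G_0'$ rooted at $z$. Apart from $z$, the nodes of each of its root paths lie on one root path of $F$, and at most one of them is a boundary node.

Apply Proposition 1(a) to $G_0'$ and this tree, and delete $z$ from the bags. Add all apices to every bag, and add $W_s$ to each bag that contains $x_s$ before these additions. A node of a vortex belongs to the sets $W_s$ for an interval of indices, and the corresponding nodes $x_s$ form a path in $G_0'$. Hence the bags containing that node are connected, and we have a tree decomposition of the torso. Each bag has received a bounded number of additional nodes, so it is covered by a bounded number of root paths of $F$.

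Finally, the intersection of two neighboring torsos is a clique in both. It therefore lies in a bag of each of their decompositions. Joining these two bags, for every neighboring pair, gives the required decomposition of $G$. □
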